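\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hX}{\hat{X}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bu}{\bm{u}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Lossy Complementary Delivery from Slepian-Wolf Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
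In complementary delivery, a single message lets each of two stations
reproduce the source held by the other. This paper considers discrete
memoryless sources, with the message formed by a relay that sees only
separately encoded codewords. For lossless reproduction, the sum of two
Slepian-Wolf codewords of rates $H(X|Y)$ and $H(Y|X)$ is known to be
optimal. Its lossy counterpart, the sum of two Wyner-Ziv codewords, is
not. We show that two Slepian-Wolf codewords still suffice to attain
the optimal rate of joint encoding, for every strictly positive source
at small Hamming distortions. The same holds for every source,
distortion measure and distortion level when the second reproduction is
lossless or is not requested. The code is universal and uses no
algebraic structure of the source. Each station cuts its sequence into
short blocks and discards their order, and the relay encodes the matched
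blocks without learning their positions. Conversely, at small positive
Hamming distortions, both Slepian-Wolf rates are necessary for
optimality, for almost every source on alphabets of at least four
letters. For a known source the scheme extends to any number of
stations. It also gives the whole rate region for exchanging the AND of
a binary symmetric source with vanishing symbol error.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{lepian} and Wolf \cite{SW} proved that, for lossless
reproduction, an encoder loses nothing by not seeing the side
information of the decoder. Wyner and Ziv \cite{WZ} found that the same
is not true once distortion is allowed. This contrast reappears in
\emph{complementary delivery} \cite{WWW,KU}, where one message must let
the holder of $Y$ reproduce $X$ and the holder of $X$ reproduce $Y$.

Kuzuoka, Kimura and Uyematsu \cite{KKU} showed that the sum of two
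Slepian-Wolf codewords is an optimal lossless complementary delivery
code. The node that forms the message can therefore be a relay which
receives only $H(X|Y)$ and $H(Y|X)$ bits per symbol and cannot decode
the sources. In the lossy case they added two Wyner-Ziv codewords, and
showed that this can lose rate. For the binary symmetric source they
removed the loss by quantizing $X\oplus Y$, a sequence which a relay can
obtain from two linear Slepian-Wolf codewords \cite{KM,SuElGamal}. For a
source without such additive structure, the available way to reach the
optimal rate has been to let the relay decode both sources, at the cost
of $I(X;Y)$ further bits per symbol.

This paper shows that additive structure is not needed. The idea is as
follows. Each station cuts its sequence of length $n=tm$ into $m$ blocks
of length $t$, where $m$ is slightly below $2^{tI(X;Y)}$. It sends the
\emph{set} of its blocks. The order of the blocks is worth
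$\log m!\approx nI(X;Y)$ bits, so the two rates fall to $H(X|Y)$ and
$H(Y|X)$. Blocks from different positions are jointly typical with
probability about $2^{-tI(X;Y)}$. Hence the relay can pair almost every
$X$-block with its $Y$-block. It does not know where a pair came from,
but it can apply a joint quantizer to the pair. It then broadcasts a
hashed set of quantized blocks. A station finds the entry for each of
its blocks by content, provided that the quantizer output says enough
about that station's source.

We first turn this idea into an inner bound for any number of stations
(Theorem~\ref{thm:inner}) and a universal code for two stations
(Theorem~\ref{thm:universal}). With Slepian-Wolf rates into the relay,
these attain the optimal rate of joint encoding in three cases
(Theorem~\ref{thm:optimal}): strictly positive sources at small
distortions, under Hamming or similar balanced measures; a single
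requesting station; and two stations of which one reproduces losslessly.
For two stations, twice the optimal rate is always attained. We also
obtain the whole rate region for exchanging a function with distinct
rows and columns, for strictly positive sources that satisfy a mutual
information condition (Theorem~\ref{thm:function}).

Next, we ask whether the relay could manage with less, since the
stations only want lossy reproductions. At small positive Hamming
distortions the answer is no, for almost every source on alphabets of at
least four letters (Theorems~\ref{thm:converse} and \ref{thm:exact}).
For these sources the relay attains the optimal rate exactly when its
input rates are at least $H(X|Y)$ and $H(Y|X)$.

In terms of network coding, our model is the butterfly network of
\cite{KKU} with limited capacities on the edges that enter the coding
node. Su and El Gamal \cite{SuElGamal} studied it as two-way source
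coding through a relay. With several stations it is the satellite model
of \cite{WWW,KUKW}.

The ingredients of our scheme come from other settings. The saving from
discarding order is studied in \cite{VG}, and the matching of shuffled
correlated records in \cite{CMK,SGE}. Hashed sets are classical
membership testers \cite{Bloom,Carter}, and decoding up to a permutation
is the basis of unsourced access \cite{Polyanskiy}. To our knowledge,
their use for coding at a relay that cannot decode is new.

The rest of the paper is arranged as follows.
Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:direct} presents the coding scheme and the cases in
which it is optimal. Section~\ref{sec:converse} treats the necessity of
the Slepian-Wolf rates. Section~\ref{sec:conclusion} concludes, and the
longer proofs are in the Appendix.

\section{Preliminary}\label{sec:prelim}
Alphabets are finite, sources are memoryless, and logarithms are to the
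base 2. We write $[K]=\{1,\dots,K\}$ and $\abs{a}^+=\max\{a,0\}$. The
binary entropy function is $h$. Station $k\in[K]$, where $K\ge2$,
observes the component $S_k$ of a source $S=(S_1,\dots,S_K)$ on
$\cS=\cS_1\times\dots\times\cS_K$. For $A\subset[K]$, let
$S_A=(S_k)_{k\in A}$ and $R_A=\sum_{k\in A}R_k$. When $K=2$ we write
$(S_1,S_2)=(X,Y)$, and subscripts of $X$ and $Y$ denote time. Boldface
letters denote blocks of length $t$.

We use the following facts on types \cite{CK}. A subscript $\tau$ means
that a quantity is computed under the type $\tau$. There are $\poly(t)$
types of length $t$. At most $2^{tH_\tau(S)}$ blocks have type $\tau$,
and under any memoryless source each of them has probability at most
$2^{-tH_\tau(S)}$. For a fixed block $\bu$, a joint type $\tau$ and any
memoryless source,
\begin{equation}
 \Pr\{(\bS,\bu)\text{ has joint type }\tau\}\le2^{-tI_\tau(S;U)}.
 \label{eq:type}
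\end{equation}
By the type covering lemma, there is a set $\cC_\tau$ of at most
$\poly(t)2^{tI_\tau(S;U)}$ blocks such that every $\bs$ whose type is the
$S$-marginal of $\tau$ has joint type $\tau$ with some $\bu\in\cC_\tau$.

Finally, for $1\le m\le N$, the number of subsets of $[N]$ with at most
$m$ elements is
\begin{equation}
 \sum_{i=0}^m\binom Ni\le(eN/m)^m. \label{eq:subsets}
\end{equation}

\section{Complementary delivery through a relay}\label{sec:direct}
\subsection{Previous results}
In this subsection we state the problem and recall the known schemes.
Let $\cD\subset[K]$ be the nonempty set of stations that request a
reproduction. Station $k\in\cD$ has a distortion measure
$d_k\colon\cS\times\hat\cS_k\to[0,d_{\max}]$ and a distortion level
$\Delta_k$. Both may be finite vectors, in which case inequalities are
read componentwise.

\begin{definition}
A \emph{relay code} of length $n$ consists of mappings
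\begin{align*}
 g_k&\colon\cS_k^n\to\cM_k\quad(k\in[K]),\\
 f&\colon\cM_1\times\dots\times\cM_K\to\cM_0,\\
 \phi_k&\colon\cM_0\times\cS_k^n\to\hat\cS_k^n\quad(k\in\cD).
\end{align*}
We write $M_k=g_k(S_k^n)$ and $M_0=f(M_1,\dots,M_K)$. The rates of the
code are $\frac1n\log\abs{\cM_k}$, $0\le k\le K$. Its distortions are the
expected per-letter distortions of the outputs $\phi_k(M_0,S_k^n)$.
\end{definition}

\begin{definition}
A vector $(R_0,\dots,R_K)$ is \emph{achievable} if, for every
$\epsilon>0$, some relay code has rates at most $R_k+\epsilon$ and
distortions at most $\Delta_k+\epsilon$. We call $R_1,\dots,R_K$ the
\emph{uplink rates}. The least achievable $R_0$ with unrestricted uplink
rates is denoted by $R^*$.
\end{definition}

Thus $R^*$ is the optimal complementary delivery rate of a joint
encoder. Codes can be concatenated, so $n$ may be taken arbitrarily
large.

A \emph{test channel} is a finite random variable $U$, jointly
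distributed with $S$, for which there are functions $\varphi_k$ with
$\Ex\,d_k(S,\varphi_k(U,S_k))\le\Delta_k$ for all $k\in\cD$. Put
\[
 \rho(U)=\max_{k\in\cD}I(S;U|S_k).
\]
For two stations, the following schemes are known.
\begin{enumerate}
\item A joint encoder achieves $R_0=\rho(U)$ \cite{KU}; see
\cite{KKU10} for universal joint encoders. A relay can do the same if
the uplink rates lie in the Slepian-Wolf region. This requires
$R_1+R_2\ge H(X,Y)$.
\item The relay can add two Wyner-Ziv codewords \cite{KKU,SuElGamal}.
Then $R_0$ is the larger Wyner-Ziv rate, which can exceed $R^*$.
\item The relay can first decode a function of the sources, such as
$X\oplus Y$, and then compress it \cite{KM,SuElGamal}.
\end{enumerate}
For lossless exchange of all the sources, the uplink conditions are
\cite{WWW,CN}
\begin{equation}
 R_A\ge H(S_A|S_{A^c})\qquad\text{for all }\emptyset\ne A\subsetneq[K].
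 \label{eq:SW}
\end{equation}
For $K=2$ they read $R_1\ge H(X|Y)$ and $R_2\ge H(Y|X)$. They omit the
condition $R_{[K]}\ge H(S)$, which the relay would need in order to
decode.

\subsection{Coding based on unordered blocks}\label{subsec:scheme}
We now describe the scheme. Fix nonnegative rates
$R=(R_0,\dots,R_K)$, a finite alphabet $\cU$, and numbers $\gamma\ge0$
and $0<\epsilon<1$. The parameter $\gamma$ is the rate of the order
information that is withheld from the relay.

A \emph{pattern} is a list $(A_1,\dots,A_r)$, $r\ge0$, of disjoint
nonempty proper subsets of $[K]$. Its \emph{remainder} is
$F=[K]\setminus\bigcup_iA_i$. Let $\cA(R,\gamma)$ be the set of source
distributions which satisfy
\begin{equation}
 (r-1)\gamma+H(S)-\sum_{i=1}^rH(S_{A_i})\le R_F
 \quad\text{for every pattern}, \label{eq:pattern}
\end{equation}
and which have a test channel on $\cU$ with
\begin{equation}
 \rho(U)\le R_0,\qquad \gamma\le I(U;S_k)\quad(k\in\cD). \label{eq:down}
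\end{equation}

We first construct a quantizer. Consider the types on $\cS$ that lie
within variational distance $\delta$ of some member of $\cA(R,\gamma)$.
For each of them, select such a member, with its test channel and its
functions $\varphi_k$. Round the test channel to obtain a joint type
$\tau$ on $\cS\times\cU$ with the given marginal. By uniform continuity,
we can fix $\delta>0$ so that, for large $t$, every selected $\tau$
satisfies \eqref{eq:pattern}, \eqref{eq:down} and the distortion
constraints up to $\epsilon/2$.

Let $\cT\subset\cS^t$ be the set of blocks of these types. For
$\bs\in\cT$, let $q(\bs)=(\tau,\bu)$, where $\tau$ is the joint type
selected for the type of $\bs$, and $\bu\in\cC_\tau$ has joint type
$\tau$ with $\bs$. The \emph{candidates} of station $k$ for a block
$\bs_k$ are
\[
 \cC_k(\bs_k)=\{(\tau,\bu):\tau\text{ selected},\ \bu\in\cC_\tau,\
 (\bs_k,\bu)\text{ has joint type }\tau_{S_kU}\}.
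\]
Note that $q(\bs)\in\cC_k(\bs_k)$.

Put $\gamma'=\abs{\gamma-\epsilon}^+$ and
\[
 m=2^{\lfloor t\gamma'\rfloor},\quad m'=\lfloor(1+\epsilon)m\rfloor,\quad
 N_k=\lceil m2^{t(R_k+2\epsilon)}\rceil,\quad
 N_0=\lceil m'2^{t(R_0+2\epsilon)}\rceil,
\]
where $k\in[K]$. Let $b_k\colon\cS_k^t\to[N_k]$ be independent uniformly
random hash functions. Let $b_0$ be another one, which maps the pairs
$(\tau,\bu)$ to $[N_0]$. The source sequence, of length $n=tm$, is cut
into blocks $\bS(1),\dots,\bS(m)$.

\emph{Encoding.} Station $k$ sends the set
$L_k=\{b_k(\bS_k(j)):j\in[m]\}$.

\emph{Relaying.} The relay forms the list
\[
 \cL=\{\bs\in\cT: b_k(\bs_k)\in L_k\text{ for all }k\in[K]\}.
\]
If $\abs{\cL}\le m'$, it sends the set $L_0=\{b_0(q(\bs)):\bs\in\cL\}$.
Otherwise it sends the empty set.

\emph{Decoding.} For each $j$, station $k\in\cD$ looks for a unique
$c=(\tau,\bu)\in\cC_k(\bS_k(j))$ with $b_0(c)\in L_0$. It applies the
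function $\varphi_k$ belonging to $\tau$ to $(\bu,\bS_k(j))$, letter by
letter. If there is no unique candidate, its output for this block is
arbitrary.

By \eqref{eq:subsets}, the uplink rates are at most
$R_k+2\epsilon+3/t$, and the rate of the relay is at most
$(1+\epsilon)(R_0+2\epsilon+3/t)$.

Call block $j$ \emph{good} if the following three conditions hold:
\begin{enumerate}
\item[(G1)] $\abs{\cL}\le m'$;
\item[(G2)] $\bS(j)\in\cT$;
\item[(G3)] for each $k\in\cD$, no $c\in\cC_k(\bS_k(j))$ other than
$q(\bS(j))$ has $b_0(c)\in L_0$.
\end{enumerate}
On a good block every station $k\in\cD$ finds $q(\bS(j))$, and its
distortion is at most $\Delta_k+\epsilon$.

\begin{lemma}\label{lem:good}
The expected fraction of blocks that are not good tends to zero as
$t\to\infty$, uniformly over the sources in $\cA(R,\gamma)$. The
expectation is over the source and the hash functions.
\end{lemma}

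The lemma is proved in Appendix~\ref{app:good}. It yields the following
inner bound.

\begin{theorem}\label{thm:inner}
Let $U$ be a test channel. The vector $(R_0,\dots,R_K)$ is achievable
if $R_0\ge\rho(U)$, the conditions \eqref{eq:SW} hold, and
\begin{equation}
 R_{[K]}\ge H(S)-\min_{k\in\cD}I(U;S_k). \label{eq:sum}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $\gamma=\abs{H(S)-R_{[K]}}^+$, so that \eqref{eq:down} holds. If
$\gamma=0$, the left side of \eqref{eq:pattern} is at most
$H(S_F|S_{F^c})\le R_F$. If $\gamma>0$, then \eqref{eq:SW} for $A_i^c$
gives
\[
 H(S_{A_i})\ge H(S)-R_{A_i^c}=\gamma+R_{A_i}.
\]
The left side of \eqref{eq:pattern} is then at most
$H(S)-\gamma-\sum_iR_{A_i}=R_F$. Hence the source lies in
$\cA(R,\gamma)$. Apply Lemma~\ref{lem:good}, fix hash functions that do
no worse than the average, and let $\epsilon\to0$.
\end{IEEEproof}

We call a test channel \emph{identifying} if
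\begin{equation}
 I(U;S_k)\ge I(S_{[K]\setminus\{k\}};S_k)\qquad(k\in\cD). \label{eq:ident}
\end{equation}
For such a test channel, \eqref{eq:sum} follows by adding \eqref{eq:SW}
for $\{k\}$ and for its complement. So the rate $\rho(U)$ is achievable
with the uplink rates of lossless exchange. By data processing,
\eqref{eq:ident} holds whenever $S_k-U-S_{[K]\setminus\{k\}}$ is a Markov
chain for each $k\in\cD$.

\begin{remark}
A syndrome specifies the orbit of a sequence under a group of
translations. It is useful to a relay when these translations preserve
the joint distribution. An unordered collection of blocks specifies the
orbit under a group of permutations, and these preserve the distribution
of every memoryless source. The relay of
Theorem~\ref{thm:inner} need not learn the sequence of quantized blocks
in its correct order, which distinguishes it from the third scheme
above.
\end{remark}

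\subsection{Universal coding for two stations}
The value of $\gamma$ used above depends on the joint distribution. For
two stations this dependence can be removed. Each station chooses how
much order to discard from the empirical entropy of its own sequence.

\begin{theorem}\label{thm:universal}
Let $K=2$. Fix the alphabets, the set $\cD$, the distortion measures and
levels, the rates $R_0,R_1,R_2$, and $\epsilon>0$. There is a single
relay code with rates at most $R_k+\epsilon$ and the following property.
Its distortions are at most $\Delta_k+\epsilon$ for every source that
satisfies $H(X|Y)\le R_1$ and $H(Y|X)\le R_2$ and has an identifying
test channel with $\rho(U)\le R_0$.
\end{theorem}

The proof is in Appendix~\ref{app:universal}. Apart from the choice of
block lengths, the encoders $g_1,g_2$ constructed there do not depend on
$\cD$ or on the distortion measures and levels.

\subsection{Attaining the optimal rate}
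Suppose that each $\cS_k$ is a cyclic group, and that every other station
must reproduce $S_k$ within distortion $D_k$ under a balanced measure
$\bar d_k(s-\hat s)$ which vanishes only for $s=\hat s$. The Hamming
measure is the main example. Let $W_k$ have the largest entropy subject
to $\Ex\,\bar d_k(W_k)\le D_k$. We say that the distortions are
\emph{small} if the source can be written as
\begin{equation}
 S_k=\hat S_k+W_k\qquad(k\in[K]), \label{eq:small}
\end{equation}
where $\hat S=(\hat S_1,\dots,\hat S_K)$ has a strictly positive
distribution and $\hat S,W_1,\dots,W_K$ are independent. As the $D_k$
tend to zero, convolution with the noise tends to the identity map.
Hence, for every strictly positive source, all distortions in a
neighbourhood of zero are small. This regime goes back to Gray
\cite{Gray}. For two stations and small Hamming distortions, $R^*$ was
found in \cite{TGK}.

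\begin{theorem}\label{thm:optimal}
In each of the following cases there is an identifying test channel with
$\rho(U)=R^*$.
\begin{enumerate}
\item The measures are balanced as above and the distortions are small.
\item Only one station requests a reproduction. The source and the
distortion measure are arbitrary, and the level is any attainable one.
\item $K=2$, station 1 reproduces $Y$ with zero Hamming distortion, and
the request of station 2 is as in case 2).
\end{enumerate}
Consequently, $R_0=R^*$ is achievable in these cases with all uplink
rates that satisfy \eqref{eq:SW}, and for $K=2$ the code can be taken
universal. Moreover, for $K=2$ the triple $(2R^*,H(X|Y),H(Y|X))$ is
achievable for every source and all attainable requests.
\end{theorem}

\begin{IEEEproof}
In case 1), the Shannon lower bound at station $k$ gives
\[
 R^*\ge H(S|S_k)-\sum_{l\ne k}H(W_l).
\]
For $U=\hat S$, the right side equals $I(S;U|S_k)$. The sources are
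independent given $U$, so $U$ is identifying.

In case 2), with $\cD=\{k\}$, the rate $R^*$ is the conditional
rate-distortion function $\min I(S;\hat S|S_k)$ \cite{Gray,WZ}. Take a
minimizer $\hat S$ and put $U=(\hat S,S_k)$. Then $I(U;S_k)=H(S_k)$, so
$U$ is identifying.

In case 3), take the same $U=(\hat S,Y)$ for station 2. Then $X-U-Y$ is
a Markov chain, and $\rho(U)=\max\{I(X;\hat S|Y),H(Y|X)\}$. Both terms
are lower bounds on $R^*$.

For the last claim, apply Theorem~\ref{thm:universal} and case 2) once
with $\cD=\{1\}$ and once with $\cD=\{2\}$, using the same $g_1,g_2$. The
relay sends both messages, and each needs rate at most $R^*$.
\end{IEEEproof}

The next theorem concerns function computation through a relay, for
which bounds were given in \cite{RaviDey}. Both stations request
$Z=\zeta(X,Y)$ with zero Hamming distortion, that is, with vanishing
symbol error probability.

\begin{theorem}\label{thm:function}
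Let $P_{XY}$ be strictly positive, and let the table of $\zeta$ have
distinct rows and distinct columns. If
$\min\{I(Z;X),I(Z;Y)\}\ge I(X;Y)$, then $(R_0,R_1,R_2)$ is achievable if
and only if
\[
 R_0\ge\max\{H(Z|X),H(Z|Y)\},\quad R_1\ge H(X|Y),\quad R_2\ge H(Y|X).
\]
\end{theorem}

\begin{IEEEproof}
For the direct part, take $U=Z$ in Theorem~\ref{thm:inner}. The bound on
$R_0$ follows from Fano's inequality.

For $R_1$ we argue as Han and Kobayashi \cite{HK} do. The $i$-th output
of station 2 is a function of $(M_1,Y^n)$. Replace $Y_i$ by a fixed
letter $y$. The distribution of the modified pair of sequences is at
most $1/\min P_{Y|X}$ times the original one. Hence the modified output
equals $\zeta(X_i,y)$, except with a probability whose average over $i$
vanishes. Trying all $y$ reveals the row $\zeta(X_i,\cdot)$, and
therefore $X_i$. By Fano's inequality $H(X^n|M_1,Y^n)=o(n)$, so
$R_1\ge H(X|Y)$. The bound on $R_2$ is symmetric.
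\end{IEEEproof}

\subsection{Binary symmetric case}
Let $X$ and $Y$ be uniform bits which differ with probability $p$, where
$0<p\le1/2$, and let $Z$ be their AND. Then $H(Z|X)=H(Z|Y)=h(p)/2$. Since
$h(a)\ge4a(1-a)$,
\[
 I(Z;X)-I(X;Y)=h\Bigl(\frac{1-p}2\Bigr)+\frac{h(p)}2-1
 \ge-p^2+2p(1-p)>0.
\]
By Theorem~\ref{thm:function}, the rate region is exactly
\[
 R_0\ge h(p)/2,\qquad R_1\ge h(p),\qquad R_2\ge h(p).
\]
In comparison, adding two Slepian-Wolf codewords gives $R_0=h(p)$, and
decoding both sources at the relay requires $R_1+R_2\ge1+h(p)$.

\section{Necessity of the Slepian-Wolf rates}\label{sec:converse}
\subsection{Previous results}
In this section $K=2$ and the distortion measures are Hamming. The
cut-set bound only requires the uplink rates to be at least the
Wyner-Ziv rates. Su and El Gamal \cite{SuElGamal} tightened it by using
Kaspi's converse for two-way source coding \cite{Kaspi}. Part (a) of the
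next theorem also uses Kaspi's auxiliary variable.

Part (b) concerns the path from $X$ through the relay to the holder of
$Y$, which is a cascade as in \cite{CSE}. The usual single-letter
argument gives $R_1\ge I(X;U|Y)$ and $R_0\ge I(X;\hX|Y)$, where $U-X-Y$
is a Markov chain and $\hX$ is a function of $(U,Y)$. This cannot prove
part (b). Indeed, any strictly positive $P_{\hX|XY}$ is realized by
$U=(\hX_y)_{y\in\cY}$ with components drawn independently given $X$, and
this $U$ has $I(X;U|Y)<H(X|Y)$. We instead condition on a small random
sample of the reproduction. This device is borrowed from the pinning
lemma \cite{Montanari,RT}; see also \cite{AM}.

\subsection{Converse theorem}
Write $P=P_{XY}$. We say that $P$ is \emph{generic for $X$} if, for all
$x\ne x'$, there is $a\in\cX\setminus\{x,x'\}$ such that the four
functions
\begin{equation}
 P(a,y)P(x,y),\quad P(a,y)P(x',y),\quad P(x,y)^2,\quad P(x',y)^2
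 \label{eq:generic}
\end{equation}
of $y$ are linearly independent.

\begin{theorem}\label{thm:converse}
Let $P$ be strictly positive, and let
$0<D/(\abs{\cX}-1)<\min_{x,y}P_{X|Y}(x|y)$. Consider relay codes of
lengths $n\to\infty$ in which station 2 reproduces $X$ with Hamming
distortion at most $D+o(1)$, and
\[
 \frac1n\log\abs{\cM_0}\le H(X|Y)-h(D)-D\log(\abs{\cX}-1)+o(1).
\]
\begin{enumerate}
\item[(a)] If no two columns $P(\cdot,y)$ are proportional, then
$H(Y^n|M_2,X^n)=o(n)$.
\item[(b)] If $P$ is generic for $X$, then $H(X^n|M_1,Y^n)=o(n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Under both hypotheses,
serving even one station optimally forces both uplink encoders to be
Slepian-Wolf encoders, up to $o(n)$ bits. Together with
Theorem~\ref{thm:optimal}, this determines the uplink rates that permit
optimal complementary delivery.

\begin{theorem}\label{thm:exact}
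Let $\abs{\cX},\abs{\cY}\ge4$. For Lebesgue-almost every $P$, and for all
positive Hamming distortions that are small in the sense of
\eqref{eq:small}, the triple $(R^*,R_1,R_2)$ is achievable if and only if
\[
 R_1\ge H(X|Y)\quad\text{and}\quad R_2\ge H(Y|X).
\]
On arbitrary alphabets, the same holds at small positive Hamming
distortions if $P$ has no two proportional rows, no two proportional
columns, and $H(X|Y)-H(W_1)=H(Y|X)-H(W_2)$.
\end{theorem}

\begin{IEEEproof}
Sufficiency is case 1) of Theorem~\ref{thm:optimal}, whose proof also
gives
\[
 R^*=\max\{H(X|Y)-H(W_1),\ H(Y|X)-H(W_2)\}.
\]
The four monomials in \eqref{eq:generic} are linearly independent
polynomials. Their determinant at four values of $y$ is therefore a
nonzero homogeneous polynomial in the entries of $P$. So almost every
$P$ is generic for $X$ and for $Y$, and has no proportional rows or
columns.

By symmetry, suppose that the first term attains the maximum. The
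sources are dependent, so $W_1$ is not uniform and
$D_1<1-1/\abs{\cX}$. Strict positivity in \eqref{eq:small} then gives
$P_{X|Y}(x|y)>D_1/(\abs{\cX}-1)$. Theorem~\ref{thm:converse} applies, and
\[
 \log\abs{\cM_1}\ge I(X^n;M_1|Y^n)=nH(X|Y)-o(n).
\]
The same reasoning applies to $M_2$. If the two terms are equal, apply
part (a) to each station instead.
\end{IEEEproof}

\begin{remark}
For the binary symmetric source with equal distortions $0<D<p<1/2$, we
have $R^*=h(p)-h(D)$ \cite{KKU}. The uplink rates $(h(p),h(p))$ suffice
by \cite{KM}, and part (a) shows that both are necessary. This remains
true when $D$ is so close to $p$ that $R^*$ is almost zero.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
A relay that receives only the rates of lossless exchange can recover
almost all source blocks up to their order. We showed that this is
enough for the optimal lossy rate at small balanced distortions, for a
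single requesting station, and for two stations when one reproduction is
lossless. For two stations the code is universal. At small positive
Hamming distortions, and for almost all sources on alphabets of at least
four letters, the uplink rates cannot be lowered.

Two questions remain open. When both distortions are large, we do not
know whether $R^*$ is always attainable from the rates $H(X|Y)$ and
$H(Y|X)$. Our general guarantees there are Theorem~\ref{thm:inner} and
the factor two. We also do not know how far the genericity assumption in
Theorem~\ref{thm:converse}(b) can be weakened. Some assumption is needed,
since the conclusion fails for independent sources.

\appendix[Proofs of Theorems]

\subsection{Proof of Lemma \ref{lem:good}}\label{app:good}
Call $\bs\in\cL$ \emph{false} if it is none of $\bS(1),\dots,\bS(m)$. A
\emph{witness} consists of a block $\bs\in\cT$, a pattern
$(A_1,\dots,A_r)$ with remainder $F$, and distinct indices
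$j_1,\dots,j_r\in[m]$. It is \emph{valid} if
\begin{itemize}
\item $\bs_{A_i}=\bS_{A_i}(j_i)$ for every $i$, and
\item for every $k\in F$, the block $\bs_k$ is none of the blocks of
station $k$, but $b_k(\bs_k)\in L_k$.
\end{itemize}
Every false $\bs$ has a valid witness. To see this, let $F$ be the set of
$k$ for which $\bs_k$ is not a block of station $k$. For each other $k$,
choose $j$ with $\bs_k=\bS_k(j)$, and group these $k$ by the chosen
index. No group equals $[K]$, because $\bs$ is false.

Fix a witness, and let $\tau$ be the joint type selected for $\bs$. The
source blocks are independent, so the first condition has probability at
most $2^{-t\sum_iH_\tau(S_{A_i})}$. Given the entire source sequence, the
second condition has probability at most
\[
 \prod_{k\in F}\frac m{N_k}\le2^{-t(R_F+2\epsilon\abs{F})}.
\]
Sum the product of these two bounds over the blocks of one type and over
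the at most $m^r$ choices of indices. By \eqref{eq:pattern}, which $\tau$
satisfies up to $\epsilon/2$, the result is at most $2m\,2^{t\xi}$, where
\[
 \xi=(r-1)(\gamma'-\gamma)+\epsilon/2-2\epsilon\abs{F}.
\]
If $r\le1$, then $F\ne\emptyset$ and $\xi\le-\epsilon/2$. Witnesses with
$r\ge2$ exist only if $m\ge2$. In that case $\gamma'=\gamma-\epsilon$,
and again $\xi\le-\epsilon/2$. Hence the sum of our bounds over all
witnesses is at most $m\beta_t$, where
$\beta_t=\poly(t)2^{-t\epsilon/2}$.

If (G1) fails, there are more than $\epsilon m$ false entries. This has
probability at most $\beta_t/\epsilon$. The probability that (G2) fails
tends to zero uniformly, by Chebyshev's inequality.

It remains to treat (G3). Fix $k\in\cD$, and let
$\lambda=\max_c\Pr\{c\in\cC_k(\bS_k(1))\}$. By \eqref{eq:type} and
\eqref{eq:down},
\[
 \lambda\le2^{-t(\gamma-\epsilon/2)},\qquad
 \Ex\abs{\cC_k(\bS_k(1))}\le\poly(t)2^{t(R_0+\epsilon/2)}.
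\]
Considering $m=1$ and $m\ge2$ separately, we obtain $m\lambda\le1$ and
$(m-1)\lambda\le2^{-t\epsilon/2}$. Suppose that (G1) and (G2) hold for
block $j$, and that a candidate $c$ violates (G3). There are three cases.

First, $c\notin q(\cL)$. The function $b_0$ is independent of the source
and of $\cL$. So this case has probability at most
$\Ex\abs{\cC_k(\bS_k(1))}\,m'/N_0$, which tends to zero.

Second, $c=q(\bS(j'))$ for some $j'\ne j$. By independence of the blocks,
this has probability at most $(m-1)\lambda$.

Third, $c=q(\bs)$ for a false $\bs$. We count the pairs that consist of
a valid witness and an index $j$ with $q(\bs)\in\cC_k(\bS_k(j))$. The
pairs in which $j$ is an index of the witness number at most
$Km\beta_t$ in expectation. For any other $j$, the event
$q(\bs)\in\cC_k(\bS_k(j))$ is independent of the first validity
condition, and our bound for the second condition holds given the
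source. These pairs number at most $m\lambda\cdot m\beta_t\le m\beta_t$
in expectation. Thus the third case affects an expected fraction of at
most $(K+1)\beta_t$ of the blocks.

None of these bounds depends on the source in $\cA(R,\gamma)$.
\hfill\IEEEQEDopen

\subsection{Proof of Theorem \ref{thm:universal}}\label{app:universal}
It suffices to prove the theorem with $\epsilon$ replaced by a constant
multiple of $\epsilon$, for $\epsilon<1$. By the support lemma
\cite{CK}, one finite alphabet $\cU$ serves for all sources, since we
need only preserve $P_S$, $H(S|U)$, the $H(S_k|U)$ and the distortions.

Let $\Gamma$ be the set of multiples of $\epsilon$ in
$[0,\log\abs{\cS}]$, and put $\bar R=(R_0,\log\abs{\cS},\log\abs{\cS})$.
For each $\gamma\in\Gamma$, consider the scheme of
Section~\ref{subsec:scheme} with parameters $(\bar R,\gamma)$ and a
common $t$. Let $m_\gamma$ be its number of blocks. For these rates,
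\eqref{eq:pattern} reduces to $\gamma\le I(X;Y)$. Every source described
in the theorem therefore lies in $\cA(\bar R,\gamma)$ whenever
$\gamma\le I(X;Y)$.

For each $\gamma$, divide a sequence of length $n$ into consecutive
groups of $m_\gamma$ blocks. The $m_\gamma$ are powers of two, so these
divisions are nested. Let the groups run through the finitely many
choices of hash functions in turn. We take any $n$ for which, for every
$\gamma$, all choices occur equally often. The code is then
deterministic, and the expected fraction of blocks that are not good is
the average in Lemma~\ref{lem:good}.

Station $k$ computes the empirical entropy $\hat H_k$ of its whole
sequence. It lets $\gamma_k$ be the largest point of $\Gamma$ not
exceeding $\abs{\hat H_k-R_k-\epsilon}^+$. It drops each block whose
empirical entropy exceeds $R_k+\gamma_k+4\epsilon$. It sends $\gamma_k$
and, for each group of $m_{\gamma_k}$ blocks, the set of the remaining
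blocks. These come from a family of at most
$\poly(t)2^{t(R_k+\gamma_k+4\epsilon)}$ blocks. By \eqref{eq:subsets},
the rate is at most $R_k+5\epsilon+o(1)$.

The relay puts $\gamma=\max\{\gamma_1,\gamma_2\}$. By taking unions, it
obtains both stations' sets for the groups of $m_\gamma$ blocks. It
applies $b_1,b_2$ to these sets itself, runs the relaying step of the
scheme $(\bar R,\gamma)$ in each group, and appends $\gamma$ to its
message. The stations decode as in that scheme.

With probability tending to one, uniformly in the source,
$\abs{\hat H_k-H(S_k)}\le\epsilon$ for $k=1,2$. In that case
\[
 \gamma_k\le\abs{H(S_k)-R_k}^+\le I(X;Y),\qquad
 R_k+\gamma_k+4\epsilon\ge H(S_k)+\epsilon .
\]
By the second inequality, the expected fraction of dropped blocks
vanishes uniformly. Since $\Gamma$ is finite, Lemma~\ref{lem:good} shows
that all but a vanishing expected fraction of the blocks are good for
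every $\gamma\in\Gamma$ with $\gamma\le I(X;Y)$ simultaneously. Here
goodness refers to the lists formed without dropping blocks. Dropping
only removes entries from $\cL$ and, when (G1) holds, from $L_0$. So a
good block that neither station drops is still decoded correctly. The
distortions are at most $\Delta_k+\epsilon+o(1)$ uniformly, and a large
$t$ completes the proof.
\hfill\IEEEQEDopen

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}
Put $u=D/(\abs{\cX}-1)$ and $\kappa=(1-D)/u$. Let $B(x|a)=1-D$ if $x=a$,
and $B(x|a)=u$ otherwise. The assumption on $D$ gives
\begin{equation}
 u<P_{X|Y}(x|y)<1-D\quad\text{for all }x,y. \label{eq:range}
\end{equation}
Let $\hX^n$ be the output of station 2. For $i\in[n]$ and
$T\subset[n]\setminus\{i\}$, define
\begin{align*}
 \Lambda(i,T)&=\Ex\,D\bigl(P_{X_i|M_0Y^nX_T}\,\Vert\,B(\cdot|\hX_i)\bigr)\\
 &=-\Ex\log B(X_i|\hX_i)-H(X_i|M_0,Y^n,X_T).
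\end{align*}
This is nonnegative and nondecreasing in $T$. For every ordering
$i_1,\dots,i_n$ of $[n]$, the chain rule gives
\begin{equation}
 \sum_{l=1}^n\Lambda(i_l,\{i_1,\dots,i_{l-1}\})
 =-\sum_{i=1}^n\Ex\log B(X_i|\hX_i)-H(X^n|M_0,Y^n)=:n\eta_n .
 \label{eq:eta}
\end{equation}
The first term on the right is $n$ times an increasing affine function
of the distortion, whose value at $D$ is $h(D)+D\log(\abs{\cX}-1)$. Also,
$H(X^n|M_0,Y^n)\ge nH(X|Y)-\log\abs{\cM_0}$. Hence $\eta_n\to0$.

\medskip
\begin{IEEEproof}[Proof of part (a)]
For a distribution $\alpha$ on $\cX$, let $\pi_{\alpha,y}$ be the
distribution proportional to $\alpha(x)P(x,y)$. Put
$e_y(\alpha)=\min_aD(\pi_{\alpha,y}\Vert B(\cdot|a))$.

For $y\ne y'$, the functions $e_y$ and $e_{y'}$ have no common zero.
Otherwise $P(x,y)/P(x,y')$ would be proportional to $B(x|a)/B(x|a')$ for
some $a,a'$. If $a=a'$, two columns are proportional. If $a\ne a'$, then
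\[
 \frac{P(a,y)}{P(a',y)}\cdot\frac{P(a',y')}{P(a,y')}=\kappa^2,
\]
which contradicts \eqref{eq:range}. By continuity and compactness, there
is $c>0$ with $e_y(\alpha)+e_{y'}(\alpha)\ge2c$ for all $\alpha$ and all
$y\ne y'$.

Let $Q_i=(M_0,M_2,X^{i-1},Y_{i+1}^n)$. Given $Y^n$, the event $M_0=m_0$
says that $X^n$ lies in a set determined by $(m_0,M_2)$. Therefore the
conditional distribution of $X_i$ given $(M_0,Y^n,X^{i-1})$ is
$\pi_{\alpha,Y_i}$. Here $\alpha(x)$ is proportional to the conditional
probability, given $Y_{i+1}^n$, that $(X^{i-1},x,X_{i+1}^n)$ lies in that
set, with $X^{i-1}$ and the set held fixed. Thus $\alpha$ is a function
of $Q_i$.

Estimate $Y_i$ by a minimizer of $e_y(\alpha)$. If the estimate is wrong,
then $e_{Y_i}(\alpha)\ge c$. By \eqref{eq:eta}, the error probability
averaged over $i$ is at most $\eta_n/c$. Since $Q_i$ is a function of
$(M_2,X^n,Y_{i+1}^n)$, Fano's inequality gives
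$H(Y^n|M_2,X^n)\le\sum_iH(Y_i|Q_i)=o(n)$.
\end{IEEEproof}
\medskip

For part (b) we need a lemma. Let $\cK$ be the compact set of
distributions $\mu(x,y,a)$ on $\cX\times\cY\times\cX$ whose marginals
satisfy
\begin{equation}
 \mu(x,y,a)=\mu_{Y\hX}(y,a)B(x|a),\qquad
 \mu_{XY}(x,y)=\mu_X(x)P_{Y|X}(y|x). \label{eq:K}
\end{equation}
On $\cK$ we have $\mu_{XY}(x,y)\ge u\min P_{Y|X}>0$. Hence the table
$\theta_x(\mu)=(\mu(a|x,y))_{a,y}$ is continuous on a neighbourhood of
$\cK$.

\begin{lemma}\label{lem:disjoint}
If $P$ is generic for $X$, the compact sets $\theta_x(\cK)$, $x\in\cX$,
are pairwise disjoint.
\end{lemma}

\begin{IEEEproof}
Suppose that $\theta_x(\mu)=\theta_{x'}(\mu')$ with $x\ne x'$. By
\eqref{eq:K}, $\mu_{XY}(z,y)=w_zP(z,y)$ for some positive numbers $w_z$,
and
\[
 (1-D-u)\,\mu_{Y\hX}(y,a)=w_aP(a,y)-u\mu_Y(y).
\]
Fix $y$, and put
\[
 v_a=\frac{w_aP(a,y)}{w_xP(x,y)},\qquad
 \sigma=\frac{u\mu_Y(y)}{w_xP(x,y)} .
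\]
Then $(1-D-u)\,\mu(a|x,y)=(v_a-\sigma)B(x|a)$. Define $w'_z$, $v'_a$ and
$\sigma'$ in the same way from $\mu'$ and $x'$. Equality of the tables at
the letters $x$, $x'$ and $a\notin\{x,x'\}$ gives, respectively,
\[
 \kappa(1-\sigma)=v'_x-\sigma',\qquad
 v_{x'}-\sigma=\kappa(1-\sigma'),\qquad
 v_a-\sigma=v'_a-\sigma'.
\]
The first two equations yield $(\kappa+1)(\sigma'-\sigma)=v'_x-v_{x'}$.
With the third, we obtain
\[
 (\kappa+1)(v'_a-v_a)=v'_x-v_{x'}.
\]
Multiply by $P(x,y)P(x',y)$. The result is a linear relation among the
functions \eqref{eq:generic}, with nonzero coefficients that do not
depend on $y$. It holds for every $a\notin\{x,x'\}$, which is a
contradiction.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of part (b)]
We use only \eqref{eq:eta} and the fact that $\hX^n$ is a function of
$(M_1,Y^n)$. From $(M_1,Y^n)$ and a few letters of $X^n$, we shall
compute a table close to $\theta_{X_J}(\cK)$ for a random position $J$.
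By Lemma~\ref{lem:disjoint}, this table identifies $X_J$.

\emph{Step 1: random conditioning.} Fix $0<\epsilon<1/4$, put
$n_l=\lceil\epsilon^ln\rceil$ for $l=1,2,3$, and let $n$ be large. Choose
the following uniformly, independently of each other and of the source:
a sequence $i_1,\dots,i_{n_1}$ of distinct positions, a number
$r\in[n_2]$, and a set $E\subset[n]$ of size $n_3$. Put
\[
 G=\{i_1,\dots,i_{n_1}\},\qquad C=\{i_1,\dots,i_{r-1}\},\qquad J=i_r .
\]
Condition on $J\notin E$. This event has probability at least $1/2$, and
it does not change the distribution of $(i_1,\dots,i_{n_1},r)$. All
quantities below are conditioned on these choices and then averaged over
them. Let
\[
 \Omega=(Y_{G^c},Y_C,\hX_C),\qquad
 V=(\Omega,X_{[n]\setminus(E\cup\{J\})}).
\]
We claim that
\begin{align}
 \Ex\,D\bigl(P_{X_J|VY_J\hX_J}\Vert B(\cdot|\hX_J)\bigr)
   &\le n\eta_n/n_3, \label{eq:c1}\\
 I(Y_J;\Omega,X^n|X_J)&\le n_2\log\abs{\cX}/(n_1-n_2), \label{eq:c2}\\
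 I(\hX_J;X^n|V,X_J,Y_J)&\le2n_3\log\abs{\cX}/n_2. \label{eq:c3}
\end{align}

Average \eqref{eq:eta} over all orderings. The averaged terms are
nonnegative and nondecreasing in $l$. So the term with $n-1-n_3$
revealed positions is at most $n\eta_n/n_3$. This term is the average of
$\Lambda(J,[n]\setminus(E\cup\{J\}))$, and convexity of the divergence
gives \eqref{eq:c1}.

Given $(X^n,Y_{G^c},Y_C)$, the letters $Y_j$, $j\in G\setminus C$, are
independent with distributions $P_{Y|X}(\cdot|X_j)$. Hence
\[
 \sum_{j\in G\setminus C}I(Y_j;\hX_C|X^n,Y_{G^c},Y_C)
 \le H(\hX_C)\le n_2\log\abs{\cX}.
\]
Since $J$ is uniform on $G\setminus C$, this proves \eqref{eq:c2}.

For fixed positions and fixed $E$, the chain rule gives
\[
 \sum_{r=1}^{n_2}I(\hX_{i_r},Y_{i_r};X_E|X_{E^c},\Omega)
 \le H(X_E)\le n_3\log\abs{\cX},
\]
where $\Omega$ depends on $r$. Conditioning on $J\notin E$ at most
doubles the average term. On that event $(V,X_J)$ is equivalent to
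$(\Omega,X_{E^c})$. This proves \eqref{eq:c3}.

The three bounds tend to zero when $n\to\infty$ and then
$\epsilon\to0$. Limits below are taken in this order.

\emph{Step 2: a table that does not use $X_J$.} Define
\[
 \hat\theta(a,y)=\Pr\{\hX_J=a\mid\Omega,X^n,Y_J=y\},
\]
and take the uniform distribution if the condition has probability zero.
To compute this table, fix $M_1$, $Y_{G^c}$ and $Y_J=y$. Draw the letters
$Y_j$, $j\in G\setminus\{J\}$, from $P_{Y|X}(\cdot|X_j)$. Evaluate
$\hX^n$, and condition on the observed value of $(Y_C,\hX_C)$. Thus
$\hat\theta$ is a function of $(M_1,\Omega,X_{G\setminus\{J\}})$, and
hence of $(M_1,Y^n,X_{G\setminus\{J\}})$.

\emph{Step 3: the table identifies $X_J$.} Let $\mu$ be the conditional
distribution of $(X_J,Y_J,\hX_J)$ given $V$. By \eqref{eq:c1},
\eqref{eq:c2} and Pinsker's inequality, $\mu$ satisfies the two
equations \eqref{eq:K} up to a variational error whose expectation tends
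to zero. By compactness, the distance from $\mu$ to $\cK$ tends to zero
in probability.

By \eqref{eq:c3} and Pinsker's inequality,
\[
 \Ex\sum_y\Pr\{Y_J=y|\Omega,X^n\}
 \sum_a\bigl|\hat\theta(a,y)-\mu(a|X_J,y)\bigr|\to0 .
\]
By \eqref{eq:c2}, with probability tending to one, all the weights
$\Pr\{Y_J=y|\Omega,X^n\}$ exceed $\frac12\min P_{Y|X}$. It follows that
$\hat\theta-\theta_{X_J}(\mu)\to0$ in probability. Hence the distance
from $\hat\theta$ to $\theta_{X_J}(\cK)$ also tends to zero in
probability. By Lemma~\ref{lem:disjoint}, the letter $x$ for which
$\theta_x(\cK)$ is nearest to $\hat\theta$ equals $X_J$ with probability
tending to one. Fano's inequality now gives
\begin{equation}
 H(X_J|M_1,Y^n,X_{G\setminus\{J\}})\to0. \label{eq:fano}
\end{equation}

\emph{Step 4: the chain rule.} Expand $H(X^n|M_1,Y^n)$ along a uniformly
random ordering of $[n]$. The averaged terms are nonincreasing, and the
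$n_1$-th of them is the left side of \eqref{eq:fano}. Therefore
\[
 \frac1nH(X^n|M_1,Y^n)\le\frac{n_1}n\log\abs{\cX}
 +H(X_J|M_1,Y^n,X_{G\setminus\{J\}}).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\end{document}
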